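# Optimal Undirected Surrogates of Directed Road Networks for Relational Gaussian Process Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The relational Gaussian process kernel of Chen et al. (2012) is built from shortest path distances in a directed road network, yet it depends on them only through round-trip distances. This paper asks whether an undirected network of comparably simple topology could supply the same distances. For networks of bounded treewidth, we construct an undirected network of bounded treewidth that matches all round-trip distances within a factor of $3+\varepsilon$, whatever the network size and edge weights. The constant 3 is optimal already for a divided highway. For planar networks with $n$ road segments, the best factor is $\sqrt n$ up to logarithmic factors, and allowing the undirected network to lie in any proper minor-closed family does not help. So, within minor-closed families, direction can be removed at bounded cost exactly when treewidth is bounded. It also follows that the kernel's Euclidean embedding can have bounded distortion exactly when pathwidth is bounded.

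## 1 Introduction

A *Gaussian process* (GP) model of traffic needs a kernel that says which road segments behave alike. Chen et al. (2012) obtain one by computing shortest path distances in a directed graph of segments, embedding them in Euclidean space by *multi-dimensional scaling* (MDS), and applying a squared exponential kernel. The directed topology is one of the features distinguishing their model from that of Neumann et al. (2009).

What, then, does direction contribute? The MDS objective registers only the length of the shortest round trip between two segments (Section 2). This is a metric, so a complete undirected graph reproduces it. The substantive question is whether an undirected graph *of simple topology* does. Three issues arise, which we discuss along with the related work.

**Removing direction.** Round-trip spanners and emulators (Roditty et al., 2008; Harbuzova et al., 2023) approximate the round-trip metric with few edges, but do not control topology. For treewidth $\tau$, the standard device of joining each vertex to the separators above it in a balanced decomposition loses a factor of 2, but raises the treewidth to $O(\tau\log n)$. Embeddings and decompositions of directed graphs of bounded width (Mémoli et al., 2016; Salmasi et al., 2019; An and Filtser, 2026) retain direction, and their general guarantees either concern one distance scale or deteriorate with $n$. We keep both distortion and width independent of $n$.

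**Planar networks.** Davies (2025) and Chang et al. (2026) proved that unweighted intersection graphs of curves in the plane are approximated by planar graphs within a constant factor. Round trips in a planar network are such curves, which suggests a constant factor for our problem too. We show that the interaction of different distance scales makes the factor polynomial, and we determine its exponent.

**Faithful kernels.** Undirected graphs of bounded pathwidth embed in Euclidean space with bounded distortion (Abraham et al., 2022). A recent preprint proves the analogue for bounded treewidth and $L_1$ (OpenAI, 2026). We extend both to round-trip metrics. Other work models direction explicitly, through potential fields (Gopalakrishnan et al., 2020) or GPs on directed metric graphs (Bolin et al., 2026), which is a different aim.

The contributions of this paper are:

- Constructing, for every network of bounded treewidth, an undirected surrogate of bounded treewidth and distortion $3+\varepsilon$, and proving that 3 is optimal (Section 3);
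- Proving that the optimal distortion for planar networks lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n\log^2 n)$ (Section 4);
- Characterizing the minor-closed families of directed networks that admit Euclidean embeddings of bounded distortion (Section 5).

## 2 Round-Trip Distances and Undirected Surrogates

**Definition 1 (Road Network)** *A road network is a strongly connected directed graph $G\triangleq(V,E,m)$ on $n\ge2$ road segments, with weights $m:E\to[0,\infty)$ and shortest path distance $d$. Its layout is the underlying undirected graph. Its round-trip distance is $\rho(s,s')\triangleq d(s,s')+d(s',s)$.*

The function $\rho$ is symmetric and satisfies the triangle inequality. We often use the fact that any two segments on a closed walk of length $r$ have round-trip distance at most $r$.

*Remark.* Chen et al. (2012) derive $m$ from differences of segment features. This does not restrict the examples below. Insert a new segment in the middle of each edge $e$, give it the single feature $m(e)/2$, and give the old segments feature 0. The result is a network in their sense, with the same distances on $V$ up to scaling.

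Splitting $d$ into symmetric and skew parts (Borg and Groenen, 2005) turns the MDS loss of a mapping $g$ into

$$\sum_{s,s'}\big(d(s,s')-\|g(s)-g(s')\|\big)^2=\sum_{s,s'}\Big(\frac{\rho(s,s')}2-\|g(s)-g(s')\|\Big)^2+\frac14\sum_{s,s'}\big(d(s,s')-d(s',s)\big)^2 .$$

The last term does not involve $g$. So the minimizers, and hence the kernel, depend on $G$ only through $\rho$.

**Definition 2 (Surrogate)** *A surrogate of $G$ with distortion $\alpha$ is an undirected graph $H$ with nonnegative edge lengths whose vertex set contains $V$ and whose shortest path distance satisfies $\rho\le d_H\le\alpha\rho$ on $V\times V$.*

A *tree decomposition* of a graph is a tree $T$ with a bag $B_t$ of vertices at each node $t$. Every edge lies in some bag, and the bags containing any given vertex form a nonempty subtree. Its width is $\max_t|B_t|-1$. The least width is the *treewidth*, or the *pathwidth* if $T$ must be a path. A graph of treewidth $\tau$ has no $K_{\tau+2}$ minor.

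## 3 Networks of Bounded Treewidth

Giving each layout edge its round-trip length does not work: on a one-way loop, this has distortion $\lfloor n/2\rfloor$. The difficulty is that round-trip distances do not add up along a route. Our construction restores additivity by following the outbound and return routes together.

**Definition 3 (Cross-Section)** *A cross-section is an ordered pair $\sigma=(a,b)\in V^2$. Its span is $|\sigma|\triangleq\rho(a,b)$ and its reverse is $\bar\sigma\triangleq(b,a)$. For $\sigma'=(a',b')$, define*

$$\Lambda(\sigma,\sigma')\triangleq d(a,a')+d(a',b')+d(b',b)+d(b,a),\qquad c(\sigma,\sigma')\triangleq\Lambda(\sigma,\sigma')-\frac{|\sigma|+|\sigma'|}2 .$$

**Lemma 1** *Let $\sigma=(a,b)$ and $\sigma'=(a',b')$.*

**A.** *Any two of $a,b,a',b'$ have round-trip distance at most $\Lambda(\sigma,\sigma')$. In particular, $\big||\sigma|-|\sigma'|\big|\le2c(\sigma,\sigma')$.*

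**B.** *With $\phi(a,b)\triangleq(d(a,b)-d(b,a))/2$,*

$$c(\sigma,\sigma')=d(a,a')+d(b',b)+\phi(\sigma')-\phi(\sigma).\tag{1}$$

*Hence $c$ satisfies the triangle inequality, $c(\sigma,\sigma)=0$, and $c(\sigma,\sigma')=c(\bar\sigma',\bar\sigma)$.*

Part A holds because $\Lambda$ is the length of a closed walk through all four segments. Part B follows by expanding the definition.

Fix a tree decomposition $(T,(B_t))$ of the layout of width $\tau$, and let $\kappa\triangleq(\tau+1)^2$. The next lemma stores a bounded number of cross-sections at each node, so that every cheap sequence of cross-sections passes close to one that is stored along its entire length.

**Lemma 2** *For every $\delta>0$ and integer $N\ge1$, there are sets $C_t\subseteq V^2$ of size at most $2\kappa^2(N+2)^{2\kappa}$ with the following property. Let $t_1,\dots,t_L$ be a path in $T$, and let $\pi_v\in B_{t_v}^2$ satisfy $\sum_{v<L}c(\pi_v,\pi_{v+1})\le N\delta$. Then there are $\chi\in C_{t_1}\cap\dots\cap C_{t_L}$ and an index $v$ such that $c(\pi_v,\chi)\le\delta$ or $c(\bar\pi_v,\chi)\le\delta$.*

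Appendix A gives the proof. It adapts to asymmetric costs the round-by-round covering of bags used for undirected graphs by Filtser et al. (2025).

Storing these sets for every scale $\delta$ would make the width depend on the weights. We therefore let a bag keep only the scales close to one of its own spans.

**Definition 4 (Hub Surrogate)** *Given $\varepsilon\in(0,1]$, let $\eta\triangleq\varepsilon/12$ and $N\triangleq\lceil2/\eta^2\rceil$. For each integer power $R$ of two, let $C_t^R$ be the sets of Lemma 2 with $\delta=\eta R$. Call a node $t$ $R$-active if $\eta R/6\le|\sigma|\le R$ for some $\sigma\in B_t^2$. Construct $H$ as follows:*

- *For each $R$, each cross-section $\chi=(z,z')$, and each component of the forest induced by the $R$-active nodes $t$ with $\chi\in C_t^R$, create a new copy of $z$ and add it to all bags of that component.*
- *Join every two vertices that share an enlarged bag. The length of the edge is the round-trip distance between the segments they represent.*

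**Theorem 1 (Optimal Distortion for Bounded Treewidth)**

**A.** *The hub surrogate has distortion $3+\varepsilon$. It has a tree decomposition on the same tree $T$ of width $(2/\varepsilon)^{O(\tau^2)}$.*

**B.** *For every $\alpha<3$ and every $h$, some network whose layout has pathwidth 2 has no $K_h$-minor-free surrogate with distortion $\alpha$.*

Appendix B gives the proof.

*Remark* 1. For every $\tau\ge2$, the infimum of the distortions achievable by surrogates of bounded treewidth is therefore exactly 3. Since $T$ is unchanged, the same holds for pathwidth.

*Remark* 2. The network in part B is a divided highway with U-turns in both directions. Two opposite U-turns are at round-trip distance 1 or at least 3, depending on their order along the highway. An undirected graph excluding a fixed minor cannot record this order over a long stretch.

## 4 Planar Networks

Without a bound on treewidth, direction has a much larger effect.

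**Theorem 2 (Optimal Exponent for Planar Networks)**

**A.** *For all integers $h\ge3$ and $\alpha\ge1$, some network with a planar layout and $O(h^5\alpha^2\log(2\alpha))$ segments has no $K_h$-minor-free surrogate with distortion $\alpha$. For fixed $h$, distortion $\Omega(\sqrt{n/\log n})$ is thus necessary.*

**B.** *Every network with a planar layout has a planar surrogate with distortion $O(\sqrt n\log^2n)$.*

Appendix C gives the proof. The network in part A is a city with two-way radial roads and one-way ring roads. A ring puts all its segments at the same round-trip distance from one another. A surrogate can imitate this only by letting paths jump over radial roads, and these jumps create large clique minors.

A minor-closed family of unbounded treewidth contains all planar graphs (Robertson and Seymour, 1986). Theorems 1A and 2A therefore give the following dichotomy.

**Corollary 1** *Let $\mathcal F$ be a minor-closed family. There exist $\alpha$ and $h$ such that every network with layout in $\mathcal F$ has a $K_h$-minor-free surrogate with distortion $\alpha$ iff $\mathcal F$ has bounded treewidth. In that case, every $\alpha>3$ is achievable.*

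## 5 Guarantees for the Graph-Based Kernel

Say that a mapping $g$ into a normed space has distortion $\alpha$ if $\rho(s,s')\le\|g(s)-g(s')\|\le\alpha\rho(s,s')$ for all $s,s'$. For a Euclidean $g$, the squared exponential kernel $k$ with unit signal variance and any length-scale $\ell$ is valid and satisfies

$$\exp\Big(-\frac{\alpha^2\rho(s,s')^2}{2\ell^2}\Big)\le k(s,s')\le\exp\Big(-\frac{\rho(s,s')^2}{2\ell^2}\Big).$$

**Corollary 2**

**A.** *A network whose layout has pathwidth $\tau$ has a Euclidean embedding with distortion $2^{O(\tau^2)}$. The networks with layout in a minor-closed family $\mathcal F$ have Euclidean embeddings of uniformly bounded distortion iff $\mathcal F$ has bounded pathwidth.*

**B.** *A network whose layout has treewidth $\tau$ embeds in $L_1$ with distortion depending only on $\tau$.*

*Proof.* Take the hub surrogate with $\varepsilon=1$ and contract its edges of length zero. A weighted undirected graph of pathwidth $w$ embeds in Euclidean space with distortion $O(\sqrt w)$ (Abraham et al., 2022), which gives the upper bound in A.

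Conversely, a minor-closed family of unbounded pathwidth contains all trees (Robertson and Seymour, 1983). Complete binary trees have unbounded Euclidean distortion (Bourgain, 1986), so trees of two-way roads show that the condition is necessary.

For B, apply the theorem that weighted undirected graphs of any fixed treewidth embed in $L_1$ with uniformly bounded distortion (OpenAI, 2026). ∎

*Remark.* Only part B relies on that preprint. Part A concerns the embedding of least distortion, which semidefinite programming can find. It does not assert that the least-squares MDS solution attains the bound.

## 6 Conclusion

This paper quantifies what direction adds to the distances underlying a relational GP kernel. Relative to undirected networks of simple topology, direction is worth a factor of exactly 3 for bounded treewidth, and a factor of $\sqrt n$, up to logarithms, for planar layouts. These are worst-case results, and we have not measured the factors on real road networks. It remains open whether the width in Theorem 1A can be polynomial in $\tau$, and what the correct logarithmic factor in Theorem 2 is.

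## A Proof of Lemma 2

Root $T$, and count each node among its own ancestors. Suppose the nodes $t$ carry disjoint sets $S_t$ of at most $\kappa$ *states*, with a nonnegative cost for moving from any state to any state at the parent node. An *ascent* from $t$ to an ancestor $t'$ chooses one state at each node of the path between them. Its cost is the sum of the costs of its moves.

**Claim.** *There are sets $A_t$, each consisting of at most $\kappa(N+2)^\kappa$ states at ancestors of $t$, such that:*

1. *Every state in $A_t\setminus S_t$ belongs to $A_{\mathrm{parent}(t)}$.*
2. *For every ascent $P$ from $t$ to $t'$ of cost at most $N\delta$, some $\chi\in A_t$ lies at an ancestor of $t'$ and is reached from a state of $P$ by an ascent of cost at most $\delta$.*

*Proof.* We use induction on $\kappa$. The case $\kappa=0$ is vacuous.

Mark the root. Proceeding downwards, mark a node if it has no ascent of cost at most $\delta$ to its nearest marked proper ancestor. Let $\mu_0(t),\mu_1(t),\dots$ be the marked ancestors of $t$, nearest first. Call a state at $t$ *settled* if an ascent of cost at most $\delta$ leads from it to $\mu_0(t)$.

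All states at marked nodes are settled, and every unmarked node has a settled state. Deleting the settled states thus leaves at most $\kappa-1$ states per node. Let $A'_t$ be the sets given by induction for what remains. Omitting terms that do not exist, put

$$A_t\triangleq A'_t\cup\bigcup_{j=0}^{N}\Big(S_{\mu_j(t)}\cup A'_{\mathrm{parent}(\mu_j(t))}\Big).$$

Then $|A_t|\le(\kappa-1)(N+2)^\kappa+(N+1)\kappa\le\kappa(N+2)^\kappa$.

Property 1 holds for the states of $A'_t$ by induction. Each term with $\mu_j(t)\ne t$ also occurs in $A_{\mathrm{parent}(t)}$. A term with $\mu_j(t)=t$ consists of $S_t$ and $A'_{\mathrm{parent}(t)}\subseteq A_{\mathrm{parent}(t)}$. This proves property 1.

For property 2, note that an ascent between consecutive marked nodes costs more than $\delta$. So $P$ visits $i\le N$ marked nodes, namely $\mu_0(t),\dots,\mu_{i-1}(t)$. If $t'$ is marked, take the last state of $P$.

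Otherwise, let $P^+$ be the part of $P$ after its last marked node, or all of $P$ if $i=0$. Every node of $P^+$ has nearest marked ancestor $\mu_i(t)$. If $P^+$ contains a settled state, that state reaches a suitable $\chi\in S_{\mu_i(t)}$. If not, $P^+$ is an ascent among the remaining states, starting at $t$ or at the parent of $\mu_{i-1}(t)$, and induction supplies $\chi$. ∎

Apply the Claim with $S_t=\{t\}\times B_t^2$ and costs $c$. Write $t(\chi)$ for the node of a state $\chi$. Let $C_t$ consist of the cross-sections of the states in

$$A_t\cup\bigcup_{\chi\in A_t}A_{t(\chi)} .$$

This set obeys the size bound of Lemma 2.

Let $t_u$ be the highest node of the given path. By Lemma 1B, both $\pi_1,\dots,\pi_u$ and $\bar\pi_L,\dots,\bar\pi_u$ are ascents of cost at most $N\delta$. Property 2 gives a state for each of them, located at an ancestor of $t_u$. Name these states $\chi$ and $\chi'$ so that $t(\chi)$ is an ancestor of $t(\chi')$.

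By property 1, $\chi\in A_t$ for all $t$ from the start of its ascent up to $t(\chi)$. In particular, $\chi\in A_{t(\chi')}$. Likewise, $\chi'\in A_t$ along the other ascent. So the cross-section of $\chi$ belongs to $C_t$ along both ascents. The triangle inequality for $c$ gives $c(\pi_v,\chi)\le\delta$ or $c(\bar\pi_v,\chi)\le\delta$ for some $v$. ∎

## B Proof of Theorem 1

### B.1 Upper Bound

Each copy occupies a subtree of $T$, so the enlarged bags form a tree decomposition of $H$. A node is $R$-active for at most $\kappa(1+\log_2(6/\eta))$ values of $R$. With Lemma 2, this gives the width bound. The triangle inequality for $\rho$ gives $d_H\ge\rho$.

Fix $x,y\in V$ and a path $t_0,\dots,t_L$ in $T$ with $x\in B_{t_0}$ and $y\in B_{t_L}$. Every layout path from $B_{t_{i-1}}$ to $B_{t_L}$ meets $B_{t_{i-1}}\cap B_{t_i}$. We can therefore choose $a_i,b_i\in B_{t_{i-1}}\cap B_{t_i}$ successively for $i=1,\dots,L$ so that:

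- the $a_i$ occur in order on a shortest path from $x$ to $y$;
- the $b_i$ occur in reverse order on a shortest path from $y$ to $x$.

Repetitions are allowed. Set $a_0=b_0=x$ and $a_{L+1}=b_{L+1}=y$, and write

$$\sigma_i\triangleq(a_i,b_i),\qquad r_i\triangleq|\sigma_i|,\qquad c_{ij}\triangleq c(\sigma_i,\sigma_j).$$

Then $\sigma_i,\sigma_{i+1}\in B_{t_i}^2$. By (1), $c_{ij}=c_{iv}+c_{vj}$ for $i\le v\le j$, and $c_{0,L+1}=\rho(x,y)$.

Let $\beta\triangleq3+8\eta$. We prove by induction on $j-i$ that

$$d_H(a_i,a_j)\le\beta\Big((1+\eta)c_{ij}+\frac{r_i+r_j}2\Big).\tag{2}$$

This suffices, since $r_0=r_{L+1}=0$ and $\beta(1+\eta)\le3+\varepsilon$.

If $j-i\le1$, then $a_i$ and $a_j$ share a bag, and Lemma 1A gives (2). Otherwise, choose $u$ with $i<u<j$ maximizing $r\triangleq r_u$. If $r=0$, add the bounds (2) for $(i,u)$ and $(u,j)$. Assume from now on that $r>0$.

**Choosing a stretch with a single scale.** Let $p$ be the largest index in $[i,u)$ such that $p=i$ or $r_p\le\eta c_{pu}$. Let $q$ be the smallest index in $(u,j]$ such that $q=j$ or $r_q\le\eta c_{uq}$.

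For $p<v<u$, we have $\eta c_{vu}<r_v\le r$. Lemma 1A then gives $r\le r_v+2c_{vu}\le3r_v/\eta$. The same bounds hold for $u<v<q$, with $c_{uv}$ in place of $c_{vu}$. Let $R$ be the power of two in $[r,2r)$, and let $\delta=\eta R$. We obtain

$$\eta R/6\le r_v\le R\quad(p<v<q),\qquad c_{p+1,q-1}\le2R/\eta\le N\delta .$$

So the nodes $t_p,\dots,t_{q-1}$ are all $R$-active. Apply Lemma 2 to them, placing $\sigma_{p+1}$ at $t_p$ and $\sigma_v$ at $t_v$ for $p<v<q$. It yields $\chi=(z,z')$ and an index $v\in(p,q)$. By Definition 4, a single copy of $z$ lies in all these bags. This copy is adjacent to both $a_p$ and $a_q$.

**Bounding the detour.** Suppose $c(\sigma_v,\chi)\le\delta$. Then $|\chi|\le r+2\delta$, and Lemma 1 gives

$$\rho(a_p,z)\le\Lambda(\sigma_p,\chi)\le c_{pv}+\frac{r_p+r}2+2\delta,$$

$$\rho(z,a_q)\le\Lambda(\sigma_v,\chi)+\Lambda(\sigma_v,\sigma_q)\le r+2\delta+c_{vq}+\frac{r+r_q}2 .$$

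If instead $c(\bar\sigma_v,\chi)\le\delta$, repeat this calculation with $\bar\sigma_q,\bar\sigma_v,\bar\sigma_p$ in place of $\sigma_p,\sigma_v,\sigma_q$. In either case,

$$d_H(a_p,a_q)\le\Lambda(\sigma_p,\sigma_q)+2r+4\delta .$$

Averaging $r\le r_p+2c_{pu}$ and $r\le r_q+2c_{uq}$ shows that $r\le\Lambda(\sigma_p,\sigma_q)$. Also, $\delta\le2\eta r$. Hence

$$d_H(a_p,a_q)\le\beta\Big(c_{pq}+\frac{r_p+r_q}2\Big).\tag{3}$$

**Closing the induction.** If $p>i$, add (2) for $(i,p)$ to (3). The terms in $r_p$ total $\beta r_p\le\beta\eta c_{pu}$. If $q<j$, add (2) for $(q,j)$ as well. The terms in $r_q$ total $\beta r_q\le\beta\eta c_{uq}$. Since $c_{pu}+c_{uq}=c_{pq}$, this proves (2). ∎

### B.2 Lower Bound

We use Theorem 1.2 of Bourneuf and Pilipczuk (2024). It bounds, in terms of $h$ and $\gamma>0$ alone, the length of any sequence of vertex pairs $(u_i,v_i)$ in a weighted $K_h$-minor-free graph $H$ for which some $r>0$ satisfies

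$$d_H(v_j,u_i)\le r\quad(j<i),\qquad d_H(v_i,u_i)>(1+\gamma)r .$$

Take segments $a_i,b_i,x_i,y_i$ for $1\le i\le L$. The lane edges $a_i\to a_{i+1}$ and $b_{i+1}\to b_i$ have weight 0. The edges of the U-turns $b_i\to x_i\to a_i$ and $a_i\to y_i\to b_i$ have weight $1/4$ each. The successive bags

$$\{a_i,b_i,x_i\},\quad\{a_i,b_i,y_i\},\quad\{a_i,b_i,a_{i+1}\},\quad\{b_i,a_{i+1},b_{i+1}\}$$

form a path decomposition of width 2.

For $i\le j$, the loop through the two U-turns gives $\rho(x_i,y_j)\le1$. For $i>j$, a path from $x_i$ to $y_j$ must travel from $a_i$ to $a_j$. This needs two further U-turns, so $d(x_i,y_j)\ge3/2$. Similarly, $d(y_j,x_i)\ge3/2$, and so $\rho(x_i,y_j)\ge3$.

Given $\alpha<3$, choose $\gamma>0$ with $(1+\gamma)\alpha<3$. In a surrogate with distortion $\alpha$, the pairs $(u_i,v_i)=(y_i,x_{i+1})$ form a sequence as above with $r=\alpha$ and length $L-1$. For large $L$, the surrogate must therefore contain a $K_h$ minor. ∎

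## C Proof of Theorem 2

### C.1 Lower Bound

**The network.** Choose $\binom h2$ *ring positions* on a line, spaced $2\alpha$ apart. Let $\nu(u)$ be 1 plus the distance from $u$ to the nearest ring position. Add intermediate positions so that consecutive positions $u<u'$ satisfy

$$u'-u\le\min\{\nu(u),\nu(u')\}/(2\alpha).$$

Moving away from a ring, $\nu$ may grow by a factor of $1+1/(2\alpha)$ per step. So $O(h^2\alpha\log(2\alpha))$ positions suffice.

Let $Q\triangleq h^3\alpha$. The segments are the pairs $(i,u)$, where $i\in\mathbb Z_Q$ indexes a radial road and $u$ is a position. For consecutive $u<u'$, join $(i,u)$ and $(i,u')$ in both directions with weight $(u'-u)/2$. At each ring position $u$, add the edges $(i,u)\to(i+1,u)$ with weight $1/Q$. This network is planar and has the stated size.

Consecutive segments of a radial road have $\rho\le u'-u$, and segments on a common ring have $\rho\le1$. In all cases, $\rho((i,u),(j,v))\ge|u-v|$. For $i\ne j$, a round trip must reach a ring and use at least $Q$ ring edges, so

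$$\rho((i,u),(j,v))\ge\max\{\nu(u),\nu(v)\}.\tag{4}$$

**Finding a minor.** Let $H$ be a surrogate with distortion $\alpha$. Let $Z_i$ be the connected union of shortest $H$-paths between consecutive segments of road $i$. Each vertex of $Z_i$ is within $\nu(u)/4$ of some $(i,u)$. By (4), distinct sets $Z_i$ are at least $1/2$ apart.

For $i\ne j$ and a ring position $u$, fix a shortest $H$-path $P(i,j,u)$ from $(i,u)$ to $(j,u)$. Its length is at most $\alpha$, so it meets at most $2\alpha-1$ sets $Z_l$ other than $Z_i$ and $Z_j$. Paths at different ring positions are disjoint, because each vertex of a path is within $\alpha/2$ of one of its ends.

Give each pair $e<f$ in $\{1,\dots,h\}$ its own ring position $u_{ef}$. Draw distinct $i_1,\dots,i_h$ uniformly from $\mathbb Z_Q$. The probability that some $P(i_e,i_f,u_{ef})$ meets a third chosen set is at most

$$\binom h2(h-2)\frac{2\alpha-1}{Q-2}<1 .$$

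For an outcome avoiding this event, the sets $Z_{i_1},\dots,Z_{i_h}$ and the paths joining them form a $K_h$ minor. ∎

### C.2 Upper Bound

Segments at round-trip distance zero form connected classes. These can be contracted and later restored by pendant edges of length zero. So assume that the least distance $\rho_{\min}$ between distinct segments is positive. Let $M\triangleq\lceil\sqrt n\rceil$.

We use Theorem 1.1 of Davies (2025). There is an absolute constant $C_0$ such that every finite intersection graph $\mathcal S$ of path-connected subsets of the plane admits a planar graph $\Gamma$ on the same vertices, with unweighted distances satisfying $d_{\mathcal S}/C_0\le d_\Gamma\le162\,d_{\mathcal S}$. Fix a constant $\theta\in(0,1/10]$ with $(1+5\theta)^{162C_0}\le2$.

**Step 1: A planar graph with few hops between nearby segments.** Give the complete graph on $V$ the lengths $\rho$. Subdivide its layout edges into pieces of length at most $\theta\rho_{\min}/2$, and extend $\rho$ to the resulting vertex set $V'$ by shortest paths. Let $G'$ be the subdivided layout. Distances below refer to $\rho$ unless stated otherwise.

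For $v\in V'$ and $y\in V$, some $G'$-path from $v$ to $y$ stays within $2\rho(v,y)$ of $v$. To obtain it, move to the end of $v$'s edge used by a shortest path to $y$, and then follow a shortest round trip.

Let $\lambda(v)$ be the least radius of a closed ball about $v$ that contains $M$ members of $V$. This function is 1-Lipschitz and at least $\rho_{\min}/2$. Consider the subgraph of $G'$ induced by the ball of radius $2\theta\lambda(v)$ about $v$, and take its component containing $v$. Let $\mathcal S$ be the intersection graph of these components, indexed by $V'$, and let $\Gamma$ be given by Davies's theorem.

An edge $uv$ of $\mathcal S$ has $\rho(u,v)\le2\theta(\lambda(u)+\lambda(v))$, and hence $\rho(u,v)\le5\theta\lambda(u)$. An $\mathcal S$-path of $i$ edges from $u$ therefore stays within $((1+5\theta)^i-1)\lambda(u)$ of $u$. By the choice of $\theta$, each edge $uv$ of $\mathcal S$ can be replaced by a $\Gamma$-path of at most 162 edges within $\lambda(u)$ of $u$.

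The graph $\mathcal S$ contains all edges of $G'$. It also joins all distinct $x,y\in V$ with $\rho(x,y)\le\theta\lambda(x)$. We obtain:

- **(a)** If $x,y\in V$ and $\rho(x,y)\le\theta\lambda(x)$, then a $\Gamma$-path of at most 162 edges joins them within $\lambda(x)$ of $x$.
- **(b)** If $v\in V'$ and $y\in V$, then a $\Gamma$-path joins them within $4\rho(v,y)+\lambda(v)$ of $v$.

**Step 2: Contracting onto few centers.** As in the density nets of Chan et al. (2006), scan $V$ by increasing $\lambda$. Select $x$ as a *center* if its ball of radius $\lambda(x)$ shares no member of $V$ with the ball of an earlier center. There are at most $n/M\le\sqrt n$ centers, and every $x\in V$ is within $2\lambda(x)$ of one.

Every $v\in V'$ is within $\lambda(v)$ of some $x\in V$ with $\lambda(x)\le2\lambda(v)$. It is therefore within $5\lambda(v)$ of a center $z_v$. By (b), some $\Gamma$-path $\Pi_v$ from $v$ to $z_v$ stays within $26\lambda(v)$ of $z_v$. Say that $v$ has *level* $j$ if $2^{j-1}<26\lambda(v)\le2^j$.

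For each $j$, partition the centers into groups of diameter $O(2^j\log n)$, colored with $O(\log n)$ colors so that groups of equal color are more than $2^{j+1}$ apart. Standard ball growing does this (Linial and Saks, 1993). Enlarge a ball among the remaining centers in steps of $2^{j+1}$ until the next step would not double its size. Make the ball a group, postpone the next shell to later colors, and repeat. Each color covers at least half of the uncolored centers.

Initially, assign each center to itself. Process the vertices $v$ by increasing level and, within a level, by the color of $z_v$. Follow $\Pi_v$ to its first assigned vertex, and assign all preceding vertices to the same center. The vertices assigned to each center remain connected in $\Gamma$.

During the phase for level $j$ and one color, paths belonging to different groups are disjoint. So each newly assigned vertex ultimately inherits its center from a vertex that was assigned before the phase and lies on a path of the same group. The largest distance from an assigned vertex to its center thus grows by $O(2^j\log n)$ in this phase. Summing over colors and over levels up to that of $v$, the center $\zeta(v)$ assigned to $v$ satisfies

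$$\rho(v,\zeta(v))=O(\lambda(v)\log^2n).\tag{5}$$

Contract each class to a new copy of its center, and give every edge its $\rho$-length. This yields a planar graph $H_0$ with at most $\sqrt n$ vertices. By (5), a $\Gamma$-path staying within $r\ge\lambda(x)$ of $x$ projects to a walk whose edges have length $O(r\log^2n)$. Hence (a) and (b) give, for $x,y\in V$,

$$d_{H_0}(\zeta(x),\zeta(y))=\begin{cases}O(\lambda(x)\log^2n)&\text{if }\rho(x,y)\le\theta\lambda(x),\\ O(\sqrt n\,\rho(x,y)\log^2n)&\text{otherwise.}\end{cases}\tag{6}$$

**Step 3: Attaching the fine structure.** Call a layout edge $xx'$ *short* if

$$\rho(x,x')\le\theta\min\{\lambda(x),\lambda(x')\}/(2M).$$

Call the components of the graph of short edges on $V$ *blocks*. A path of at most $M$ short edges from $x$ has total $\rho$-length at most

$$\big((1+\theta/(2M))^M-1\big)\lambda(x)\le\theta\lambda(x).$$

If the block of $x$ had $M$ or more vertices, then $M$ members of $V$ would lie within $\theta\lambda(x)<\lambda(x)$ of $x$, which is impossible. So each block has fewer than $M$ vertices, and $x$ reaches all of its block by paths of length at most $\theta\lambda(x)$.

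Form $H$ from $H_0$ and the blocks by joining one vertex $o$ of each block to the copy of $\zeta(o)$. Give all edges their $\rho$-lengths. The joining edges are bridges, so $H$ is planar. The triangle inequality gives $d_H\ge\rho$. Routing through $o$ and using (5) and the first case of (6) gives $d_H(x,\zeta(x))=O(\lambda(x)\log^2n)$.

Finally, let $x,y\in V$ and $r=\rho(x,y)$, and note that $\lambda(y)\le\lambda(x)+r$.

- If $r\le\theta\lambda(x)/(4M)$, then every vertex of a shortest round trip has $\lambda\ge\lambda(x)/2$, and every edge of it has $\rho$-length at most $r$. These edges are all short, so $d_H(x,y)\le Mr$.
- If $\theta\lambda(x)/(4M)<r\le\theta\lambda(x)$, then (6) gives $d_H(x,y)=O(\lambda(x)\log^2n)=O(Mr\log^2n)$.
- If $r>\theta\lambda(x)$, then (6) gives $d_H(x,y)=O(\sqrt n\,r\log^2n)$.

The distortion of $H$ is therefore $O(\sqrt n\log^2n)$. ∎
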